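\documentclass[12pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\op}[1]{\| #1 \|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of the Dynamical Lie Algebra Generalization Bound
for Quantum Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Ohno's theorem that the generalization gap of a quantum neural network is $\mathcal{O}(\sqrt{\dim(\g)})$, where $\g$ is the dynamical Lie algebra of the network.
The proof uses no covering numbers, Rademacher complexity, or entropy integral.
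It rescales the family of losses once and obtains an inequality of the form $A \le c\sqrt{A}$ for a worst-case exponential moment $A$.
The result implies the original explicit bound, constants included, and removes its dependence on the Hilbert space dimension.
Two examples show that a condition implicit in the original proof cannot be dropped, and that the original formula needs a correction when only one unitary is trained.
\end{abstract}

\section{Introduction}
A quantum neural network is trained on finitely many examples, and a generalization bound limits how much worse it can perform on new ones.
Ohno \cite[Theorem 1]{ohno2025} bounded this gap by $\mathcal{O}(\sqrt{\dim(\g)})$, where $\g$ is the dynamical Lie algebra (DLA) of the circuit.
The contribution of this study is an elementary proof of that theorem in its explicit, finite-sample form.
For $N_t$ trainable unitaries, $M$ training examples, and a normalized observable and loss, we obtain a gap of
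\[
  \mathcal{O}\left( \sqrt{\frac{N_t \dim(\g) \ln(1+N_t) + \ln(2/\delta)}{M}} \right)
\]
with probability at least $1-\delta$.

Earlier bounds of this kind share one method.
Caro et al.\ \cite{caro2022} and Du et al.\ \cite{du2022} estimated covering numbers of circuits in terms of the number of trainable gates, and then used chaining in the form of the Dudley entropy integral.
Ohno followed this route for DLAs \cite{ohno2025}, and later for circuits generated by Pauli strings \cite{ohno2026}.
A union bound over a single net is easier, but it loses a factor $\sqrt{\ln M}$ and so does not recover the bound of \cite{ohno2025}.

Our proof rests on the following observation.
Take a bounded Lipschitz family of functions, restrict it to a small ball of parameters, subtract the function at the center, and multiply by two.
After the ball is rescaled, the result is a family of the same kind.
The worst case over \emph{all} such families can therefore be bounded in terms of itself.

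\section{Related work}
We first fix the statement to be proved, and then describe the origins of the ideas that we use.

The content of Theorem 1 in \cite{ohno2025} is the explicit inequality, Eq.\ (28) there, that its $\mathcal{O}$ notation abbreviates.
It states that, with probability at least $1-\delta$, the expected risk $\mathcal{L}$ and the empirical risk $\hat{\mathcal{L}}$ at the trained parameter $\theta_*$ satisfy
\begin{equation}\label{eq:ohno}
  \mathcal{L}(\theta_*) - \hat{\mathcal{L}}(\theta_*)
  \le \frac{8}{\sqrt{M}} \left( 1 + 3 J \sqrt{N_t \dim(\g)} \right)
  + 3C \sqrt{\frac{\ln(2/\delta)}{2M}},
\end{equation}
where
\[
  J = \int_{\alpha}^{1} \ln\left(1+\frac{D}{\varepsilon}\right) d\varepsilon
    = \alpha\ln\alpha + (1+D)\ln(1+D) - (\alpha+D)\ln(\alpha+D),
\]
$\alpha = 1/\sqrt{M}$, and $D = 4\pi (N_t-1)\sqrt{N}\,\op{O}$.
Here $O$ is the observable and $N$ is the Hilbert space dimension.
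Three points in the derivation need to be made explicit.
\begin{itemize}
\item The Rademacher bound and the entropy integral, Eqs.\ (24) and (26) there, are used in the forms that apply to a $1$-Lipschitz loss with values in $[0,C]$ and to outputs in $[-1,1]$.
\item Eq.\ (13) there treats every trainable unitary as $e^X$ with $X \in \g$ and $\op{X} \le \pi$.
  We allow any radius $r \ge 1$ in place of $\pi$.
  If the radius is not restricted at all, Eq.\ \eqref{eq:ohno} can fail (Section \ref{sec:examples}).
\item For $N_t = 1$ the constant $D$ vanishes, and Eq.\ \eqref{eq:ohno} can again fail (Section \ref{sec:examples}).
  We prove it with $\max\{N_t-1,1\}$ in place of $N_t-1$, which changes nothing for $N_t \ge 2$.
\end{itemize}

The statement of our Lemma \ref{lem:main} is known up to constants.
Long and Sedghi \cite[Lemma 2.3]{long2020} derived such a bound from covering numbers and an empirical process inequality of Gin\'e and Guillou.
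They then applied it to classical networks through a Lipschitz estimate, as we do for circuits.
What we add is a direct proof of the lemma, which we have not seen elsewhere.
Its two devices are classical.
Absorbing a remainder into the quantity being estimated is how the norm of a matrix is bounded on a net \cite[Section 4.4]{vershynin2018}.
There the remainder is controlled by linearity, whose role is played here by the supremum over all families.
Bounding a maximum through an integral over the parameter space is the approach of Garsia, Rodemich, and Rumsey \cite{garsia1970}, and the volume ratio below is a simple case of the change of measure in PAC-Bayesian bounds \cite{mcallester1999}.

\section{Preliminaries}
The following definitions describe the model and the learning problem.

\begin{definition} (DLA)
  For finitely many nonzero traceless Hermitian $N \times N$ matrices $H_k$, the DLA $\g$ is the smallest real Lie algebra of matrices that contains every $iH_k$.
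  Its elements are skew-Hermitian.
  We write $\B_r(\g) \coloneqq \{ X \in \g \mid \op{X} \le r \}$, where $\op{\cdot}$ is the operator norm.
\end{definition}

\begin{definition}\label{def:qnn} (Quantum neural network)
  Fix arbitrary unitaries $W_0,\dots,W_{N_t}$, a Hermitian matrix $O \ne 0$, and a measurable encoding $x \mapsto \rho(x)$ of inputs as density matrices.
  For $\theta = (X_1,\dots,X_{N_t}) \in \g^{N_t}$, set
  \[
    U(\theta) \coloneqq W_0\, e^{X_1} W_1 \cdots e^{X_{N_t}} W_{N_t},
    \qquad
    h_\theta(x) \coloneqq \Tr[U(\theta)^\dagger O U(\theta) \rho(x)].
  \]
  The parameter space is any subset $\Theta \subseteq \B_r(\g)^{N_t}$, where $r \ge 1$.
  We fix $\beta \in (0, \op{O}]$ such that $|h_\theta(x)| \le \beta$ for all $\theta \in \Theta$ and all $x$.
  The choice $\beta = \op{O}$ is always valid.
\end{definition}
A factor $e^{X_j}$ may be one rotation or a whole layer, and the way $X_j$ depends on the rotation angles does not matter.
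No relation between $\g$ and $O$, $\rho(x)$, or $W_j$ is assumed.

\begin{definition}\label{def:gap} (Generalization gap)
  Let $z_i = (x_i,y_i)$, $1 \le i \le M$, be independent copies of a random example $z = (x,y)$.
  Let the loss $\ell(t,y) \in [0,C]$, where $C>0$, be measurable in $y$ and $1$-Lipschitz in $t \in [-\beta,\beta]$.\footnote{Any other Lipschitz loss, such as the squared loss with bounded labels, can first be divided by its Lipschitz constant.}
  The generalization gap is $\mathcal{L}(\theta) - \hat{\mathcal{L}}(\theta)$, where
  \[
    \mathcal{L}(\theta) \coloneqq \E\, \ell(h_\theta(x),y),
    \qquad
    \hat{\mathcal{L}}(\theta) \coloneqq \frac{1}{M} \sum_{i=1}^{M} \ell(h_\theta(x_i),y_i).
  \]
\end{definition}

For a bounded measurable function $\varphi$, write $\Delta\varphi \coloneqq \E\,\varphi(z) - \frac{1}{M}\sum_{i} \varphi(z_i)$.
The only concentration result that we use is Hoeffding's inequality for one fixed function \cite{hoeffding1963}.
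If $\varphi$ takes values in an interval of length $c$, then for $\lambda > 0$ and $0<\eta<1$,
\begin{equation}\label{eq:hoeffding}
  \E\, e^{\lambda \Delta\varphi} \le e^{\lambda^2 c^2/(8M)}
  \qquad \text{and} \qquad
  \Pr\left[ \Delta\varphi > c \sqrt{\frac{\ln(1/\eta)}{2M}} \right] \le \eta.
\end{equation}
Finally, $\tau(t) \coloneqq \max\{-1,\min\{1,t\}\}$ denotes truncation to $[-1,1]$, which is $1$-Lipschitz.

\section{Methods}
We prove one probabilistic lemma and one Lipschitz estimate, and then combine them in Theorem \ref{thm:main}.

\subsection{A useful lemma}
\begin{lemma}\label{lem:main}
  Let $V$ be a real normed space of finite dimension $d \ge 1$ with closed unit ball $\B$, and let $\Lambda \ge 1$.
  Let $\mathcal{F}$ be the set of all families $f = (f_\theta)_{\theta \in V}$ of measurable functions such that
  \[
    |f_\theta(z)| \le 1, \qquad
    |f_\theta(z) - f_{\theta'}(z)| \le \Lambda \|\theta - \theta'\|
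    \qquad \text{for all } \theta, \theta', z.
  \]
  Then, for each $f \in \mathcal{F}$ and $0 < \eta < 1$, with probability at least $1-\eta$,
  \begin{equation}\label{eq:lemma}
    S(f) \coloneqq \max_{\theta \in \B} \Delta f_\theta
    \le 4\sqrt{\frac{d \ln(1+2\Lambda)}{M}} + 4\sqrt{\frac{\ln(1/\eta)}{2M}}.
  \end{equation}
\end{lemma}
\begin{proof}
  Fix $\lambda > 0$ and put $A \coloneqq \sup_{f \in \mathcal{F}} \E\, e^{\lambda S(f)}$.
  Since $|S(f)| \le 2$, we have $0 < A < \infty$.

  Let $\varepsilon \coloneqq 1/(2\Lambda)$.
  For $f \in \mathcal{F}$ and $v \in V$, define the rescaled family $f^v$ by
  \[
    f^v_\theta \coloneqq \tau\bigl( 2 (f_{v+\varepsilon\theta} - f_v) \bigr).
  \]
  Its Lipschitz constant is at most $2\varepsilon\Lambda = 1 \le \Lambda$, so $f^v \in \mathcal{F}$.
  For $\theta \in \B$, the argument of $\tau$ already lies in $[-1,1]$, so $f_{v+\varepsilon\theta} = f_v + \frac12 f^v_\theta$.
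  Hence, for a given sample,
  \[
    S(f) \le \Delta f_v + \tfrac12 S(f^v)
  \]
  for every $v$ within distance $\varepsilon$ of a point of $\B$ that attains $S(f)$.
  These $v$ include a ball of radius $\varepsilon$ inside $(1+\varepsilon)\B$, which takes up a fraction $1/Q$ of the volume, where $Q \coloneqq (1+1/\varepsilon)^d = (1+2\Lambda)^d$.
  With $\mu$ the uniform distribution on $(1+\varepsilon)\B$, it follows that
  \begin{equation}\label{eq:average}
    e^{\lambda S(f)} \le Q \int e^{\lambda \Delta f_v}\, e^{\lambda S(f^v)/2} \, d\mu(v).
  \end{equation}
  We take expectations,\footnote{The quantities $\Delta f_v$ and $\Delta f^v_\theta$ are measurable in the sample and continuous in $(v,\theta)$, and each maximum over $\B$ is a supremum over a countable dense subset. Thus the integrand is jointly measurable and Tonelli's theorem applies.}
  and apply the Cauchy--Schwarz inequality and Eq.\ \eqref{eq:hoeffding} with $c=2$:
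  \[
    \E\, e^{\lambda S(f)}
    \le Q \int \bigl( \E\, e^{2\lambda \Delta f_v} \bigr)^{1/2}
               \bigl( \E\, e^{\lambda S(f^v)} \bigr)^{1/2} d\mu(v)
    \le Q\, e^{\lambda^2/M} \sqrt{A}.
  \]
  Since $f$ was arbitrary, $A \le Q e^{\lambda^2/M}\sqrt{A}$, that is, $A \le Q^2 e^{2\lambda^2/M}$.

  For $t>0$, Markov's inequality with $\lambda = Mt/4$ now gives $\Pr[S(f) > t] \le Q^2 e^{-Mt^2/8}$.
  If $t$ is the right-hand side of Eq.\ \eqref{eq:lemma}, then $Mt^2/8 \ge 2\ln Q + \ln(1/\eta)$, so this probability is at most $\eta$.
\end{proof}

\subsection{Lipschitz constant of quantum circuits}\label{sec:lip}
The following estimate is standard; compare \cite{barthel2018,ohno2025}.
For skew-Hermitian $X$ and $Y$, differentiating $e^{sX}e^{(1-s)Y}$ gives
\[
  e^X - e^Y = \int_0^1 e^{sX} (X-Y) e^{(1-s)Y} \, ds.
\]
The exponentials are unitary, so $\op{e^X - e^Y} \le \op{X-Y}$.
Let $U = U(\theta)$ and $U' = U(\theta')$, where $\theta = (X_j)$ and $\theta' = (X_j')$ are any points of $\g^{N_t}$.
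Changing one factor at a time gives $\op{U-U'} \le \sum_j \op{X_j - X_j'}$.
Moreover,
\[
  U^\dagger O U - U'^\dagger O U' = (U-U')^\dagger O U + U'^\dagger O (U-U'),
\]
and $|\Tr[R\rho]| \le \op{R}$ for every matrix $R$ and density matrix $\rho$.
Therefore
\begin{equation}\label{eq:lip}
  |h_\theta(x) - h_{\theta'}(x)| \le 2 N_t \op{O} \max_j \op{X_j - X_j'}.
\end{equation}

\subsection{Main result: Generalization bound in terms of the DLA dimension}
\begin{theorem}\label{thm:main}
  In the setting of Definitions \ref{def:qnn} and \ref{def:gap}, let $b \coloneqq \min\{\beta, C/2\}$ and $0<\delta<1$.
  With probability at least $1-\delta$, every $\theta \in \Theta$ satisfies
  \begin{equation}\label{eq:main}
    \mathcal{L}(\theta) - \hat{\mathcal{L}}(\theta)
    \le 4b \sqrt{\frac{N_t \dim(\g)}{M} \ln\left( 1 + \frac{4 r N_t \op{O}}{b} \right)}
    + 3C \sqrt{\frac{\ln(2/\delta)}{2M}}.
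  \end{equation}
  In particular, the gap is $\mathcal{O}(\sqrt{\dim(\g)})$ at the output $\theta_* \in \Theta$ of any training algorithm.
\end{theorem}
\begin{proof}
  Give $V = \g^{N_t}$ the norm $\|\theta\| = \max_j \op{X_j}/r$.
  Then $d = N_t \dim(\g)$ and $\Theta \subseteq \B$.
  For each $y$, the values of $\ell(\cdot,y)$ on $[-\beta,\beta]$ form an interval of length at most $2b$.
  Let $m(y) \in [0,C]$ be its midpoint, and define
  \[
    f_\theta(x,y) \coloneqq \frac{\ell\bigl( \beta\,\tau(h_\theta(x)/\beta),\, y \bigr) - m(y)}{b},
    \qquad \theta \in V.
  \]
  By Eq.\ \eqref{eq:lip}, $f \in \mathcal{F}$ with $\Lambda = 2rN_t\op{O}/b \ge 1$.
  For $\theta \in \Theta$ the truncation has no effect, so
  \[
    \mathcal{L}(\theta) - \hat{\mathcal{L}}(\theta) = b\,\Delta f_\theta + \Delta m \le b\,S(f) + \Delta m.
  \]
  Bound $S(f)$ by Lemma \ref{lem:main} and $\Delta m$ by Eq.\ \eqref{eq:hoeffding}, each with $\eta = \delta/2$.
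  Since $4b + C \le 3C$, Eq.\ \eqref{eq:main} follows.
\end{proof}

This completes the proof of the generalization bound.
The next corollary checks that nothing has been lost relative to \cite{ohno2025}, whose setting is $r = \pi$ and $\beta \le 1$.

\begin{corollary}\label{cor:ohno}
  If $r \le \pi N$ and $b \le 1$, then Eq.\ \eqref{eq:ohno} holds with probability at least $1-\delta$, where $D = 4\pi \max\{N_t-1,1\} \sqrt{N}\,\op{O}$.
\end{corollary}
\begin{proof}
  For $M=1$, the gap is at most $C$, which is less than the last term of Eq.\ \eqref{eq:ohno}.
  Let $M \ge 2$ and $s \coloneqq D/b$.
  Since $b \le \op{O}$, we have $s \ge 4\pi\sqrt{N}$.
  Hence $4rN_t\op{O}/b \le 2\sqrt{N}s \le s^2$ and $\ln(1+s) \ge 2$.
  The logarithm in Eq.\ \eqref{eq:main} is thus at most $2\ln(1+s) \le (\ln(1+s))^2$.
  The coefficient of $\sqrt{N_t\dim(\g)/M}$ in Eq.\ \eqref{eq:main} is therefore at most
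  \[
    4b\ln(1+s) \le 4\ln(1+D) \le 24(1-\alpha)\ln(1+D) \le 24J,
  \]
  where the first inequality uses concavity and $b \le 1$, the second uses $\alpha \le 1/\sqrt{2}$, and the third holds because the integrand of $J$ is at least $\ln(1+D)$.
\end{proof}

\section{Examples}\label{sec:examples}
Two exactly solvable models justify our treatment of the radius and of the case $N_t=1$.
They are not used in the proofs above.

\medskip\noindent
{\bf Data construction.}
Take $n \ge 2$ qubits, $N = 2^n$, and $M = N/4$, and keep $\delta$ fixed.
Let $x$ be uniform on $\{1,\dots,N/2\}$, let $y=1$, and set
\[
  \rho(x) = |x\rangle\langle x| \otimes |0\rangle\langle 0|, \qquad
  O = I \otimes \sigma_z, \qquad
  \ell(t,y) = |t-y|,
\]
so that $\beta = 1$ and $C=2$.

\medskip\noindent
{\bf Model construction.}
Let every $W_j$ be the identity.
For $a \in \mathbb{R}^{N/2}$, put
\[
  X(a) \coloneqq -\frac{i}{2} \sum_x a_x\, |x\rangle\langle x| \otimes \sigma_y .
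\]
The circuit $e^{X(a)}$ has output $\cos a_x$ on input $x$.
Given a sample, let $a^*_x = 0$ if $x$ occurs in it, and $a^*_x = \pi$ otherwise.
At most half of the inputs occur, so $e^{X(a^*)}$ has empirical risk $0$ and expected risk at least $1$.

\subsection{Unrestricted radius}
Choose $\omega \in \mathbb{R}^{N/2}$ with coordinates that are linearly independent over $\mathbb{Q}$.
Let $\g = \mathbb{R}X(\omega)$, $N_t = 2$, and $\Theta = \g^2$.
By Kronecker's theorem, the line $\mathbb{R}\omega$ is dense in $(\mathbb{R}/2\pi\mathbb{Z})^{N/2}$, so it comes arbitrarily close to $a^*$.
Thus, for every sample, some $\theta \in \Theta$ has gap at least $1/2$.
However, $\dim(\g) = 1$ and $J \le \ln(1+D\sqrt{M}) = \mathcal{O}(\ln M)$, so the right-hand side of Eq.\ \eqref{eq:ohno} tends to $0$ as $n \to \infty$.
Some restriction on the radius is therefore necessary for general $\g$.

\subsection{One trainable unitary}
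Let $\g = \{X(a) \mid a \in \mathbb{R}^{N/2}\}$, $N_t = 1$, and $\Theta = \B_\pi(\g)$.
Then $X(a^*) \in \Theta$ has gap at least $1$.
With $D=0$, we would have $J=0$, and the right-hand side of Eq.\ \eqref{eq:ohno} would again tend to $0$.

\section{Discussion}
The proof in \cite{ohno2025} carries a covering number from the Lie algebra to the group, then to the circuits, and then to their outputs.
It next invokes the Dudley integral, which rests on chaining and a maximal inequality, and the Rademacher bound, which rests on symmetrization, the contraction inequality, and McDiarmid's inequality.
Lemma \ref{lem:main} replaces all of these steps.
Iterating Eq.\ \eqref{eq:average} would visit smaller and smaller scales, as chaining does.
The iteration is unnecessary because every scale poses the same problem, with the same worst case $A$.
Working with an exponential moment also gives the confidence term without a separate concentration theorem for the supremum.

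The argument of Section \ref{sec:lip} treats one input at a time, so each $W_j$ may depend measurably on $x$.
Theorem \ref{thm:main} therefore also holds for data re-uploading circuits, an extension left open in \cite{ohno2025}.
Caro et al.\ \cite{caro2022} made the corresponding remark for their bounds.

The example with unrestricted radius has an Abelian DLA.
For a semisimple DLA, standard Lie theory shows that the radius condition of Corollary \ref{cor:ohno} is no restriction.

\begin{proposition}
  If $\g$ is semisimple, then $\exp(\g) = \exp(\B_{\pi N}(\g))$.
\end{proposition}
\begin{proof}
  The simply connected group with Lie algebra $\g$ is compact, and each of its elements is conjugate to the exponential of a point of the closed fundamental alcove, on which every root has modulus at most $2\pi$ \cite[Chapter V]{brocker1985}.
  Hence each element of $\exp(\g)$ equals $e^Y$ for some $Y \in \g$ such that the eigenvalues of $\mathrm{ad}_Y = [Y,\cdot\,]$ have modulus at most $2\pi$.

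  Decompose $\mathbb{C}^N$ into irreducible $\g$-invariant subspaces, and let $t_1 \ge \dots \ge t_k$ be the eigenvalues of $-iY$ on one of them.
  They sum to zero because $\g = [\g,\g]$.
  Also $t_j - t_{j+1} \le 2\pi$.
  Otherwise, the sum of the eigenspaces for $t_1,\dots,t_j$ would be preserved by every eigenvector of $\mathrm{ad}_Y$ in the complexification of $\g$, and hence by $\g$, contradicting irreducibility.
  These two facts give $\max\{t_1,-t_k\} \le \pi(k-1)$, so $\op{Y} \le \pi N$.
\end{proof}

\section{Conclusion}
We proved the DLA generalization bound from one rescaling step, a comparison of two volumes, and Hoeffding's inequality.
Theorem \ref{thm:main} implies the explicit bound of \cite{ohno2025} under the conditions used to derive it, with a necessary correction at $N_t=1$ (Corollary \ref{cor:ohno}).
For $r=\pi$, it also replaces the logarithmic factor by a square root of a logarithm and removes the Hilbert space dimension from it.

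\end{document}
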